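\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\tu}{\tilde u}
\newcommand{\dec}{\langle x\rangle^{-2}}

\begin{document}

\title{The Exact Size of the van der Waals Oscillations in a Chain of Curie-Weiss Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Spatial coupling moves the spinodal point of a mean field system towards its phase transition, but at finite coupling width $w$ a gap may remain. We determine this gap for the Curie-Weiss chain up to a factor $1+o(1)$ as $w\to\infty$. The result holds at every fixed subcritical temperature, for every even, compactly supported window that is smooth on its support and does not increase with distance. The uniform window is included. We prove that the van der Waals curve of the infinite chain is asymptotically a sine of amplitude $(2\pi/m_+)Q$, and that the Peierls-Nabarro barrier is asymptotically $4Q$. Here $m_+$ is the spontaneous magnetization, $Q=e^{-\pi(2w+1)\Delta}$, and $\Delta$ is the half-width of the strip of analyticity of the continuum kink. The constants $2\pi$ and $4$ depend neither on the temperature nor on the window. The reason is a Lee-Yang property of the kink, which rules out cancellations. For a chain of length $L\geq Cw^2$, with $N$ spins per position, zero field and opposite phases at its ends, we deduce that Glauber dynamics has relaxation time $\exp\{(4+o(1))NQ+O(L\ln N)\}$.
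\end{abstract}

\section{Introduction}

A spatially coupled code is built by placing many copies of a sparse graph code along a line and connecting them across a window of width $w$. As $w$ grows, the threshold of iterative decoding approaches that of optimal decoding. This is called threshold saturation. Since a wide window is costly, one would like to know how much of the gap between the two thresholds is left at a given $w$. The proof of Kudekar, Richardson and Urbanke \cite{KRU} bounds it by $O(w^{-1/8})$, and the potential method of Yedla, Jian, Nguyen and Pfister \cite{YJNP} by $O(1/w)$. Numerically it appears to be exponentially small, and to be set by tiny oscillations in the curve of fixed points \cite{KRU}.

Hassani, Macris and Urbanke \cite{HMU} introduced the chain of Curie-Weiss (CW) models in order to understand these oscillations. They traced them to the periodic potential which the lattice exerts on a kink separating the two phases. By inserting the continuum kink in the free energy, they predicted a sinusoidal van der Waals curve whose amplitude is governed by the complex singularities of the kink. For the uniform window and coupling strength $J>1$ their prediction is $C(w,J)e^{-\pi^2w/(Jm_+)}$, with an undetermined prefactor. The derivation is heuristic. In particular it does not control the polynomially small error of the continuum kink, which is far larger than the quantity to be computed.

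Here we prove the predicted law and find its prefactor. For the uniform window, the spinodal field of a long chain is
\begin{equation}\label{intro}
h_w=(1+o(1))\,\frac{2\pi}{m_+}\exp\Bigl(-\frac{\pi^2(2w+1)}{2Jm_+}\Bigr),\qquad w\to\infty .
\end{equation}
For other smooth nonincreasing windows only the rate in the exponent changes. So saturation is not exact at any large finite width, and the width needed to reach a given small gap is known up to rounding. We are not aware of another spatially coupled system for which such a formula has been proved. We also show that the oscillations control the stochastic dynamics of the spins. With $N$ spins per position and a chain of polylogarithmic length, the relaxation time passes from stretched exponential to at most quasi-polynomial at a critical width. For the uniform window this width is $(Jm_+/\pi^2)\ln N$.

The main difficulty is the lower bound, since an exponentially small term can vanish. Indeed there are lattice equations whose kinks are not pinned at all \cite{HPS}. The proof rests on two ideas. First, the real part of the analytically continued kink is a supersolution of the real equation. This forces the first singularity onto the imaginary axis, in the spirit of the Lee-Yang theorem \cite{LY}. Second, we replace the continuum kink by the exact solution of a translation invariant equation, obtained by cutting off the lattice kernel somewhat above half the lattice frequency. The square of the resulting error is negligible. What remains is the residue of $(\ln\cosh u)'$ at a simple zero of $\cosh u$, where $u$ is the local field. This residue equals one, which explains the universal constants.

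Pinning of fronts by a lattice has been studied since the work of Keener \cite{Keener}. For nearest neighbor interactions it is a problem of exponentially small splitting of separatrices. General upper bounds are given in \cite{FS}, formal asymptotics in \cite{KC}, and Gelfreich \cite{Gelfreich} proved Lazutkin's asymptotic formula for the standard map. Estimating a Fourier coefficient on a line close to the singularity is an idea we take from this literature. There the map has a fixed dimension, and the prefactor involves a Stokes constant which is evaluated numerically. In our problem the dimension $2w$ diverges and the constant is explicit. The real continuum kink is the instanton of De Masi, Orlandi, Presutti and Triolo \cite{DOPT}. Its motion in the CW chain under a field is investigated in \cite{CFMZ}.

Section \ref{s2} defines the model and states the results. Section \ref{s3} studies the continuum kink in the complex plane, and section \ref{s4} its band-limited version. The van der Waals curve is computed in section \ref{s5}. Section \ref{s6} treats the barrier and the dynamics. Two elementary lemmas are proved in the appendix.

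\section{The chain and its interfaces}\label{s2}

\subsection{Model}

Fix $J>1$. Let $m_-(h)$ and $m_+(h)$ be the smallest and largest solutions of $m=\tanh(Jm+h)$, and let $m_+=m_+(0)$. Then $\vartheta=J(1-m_+^2)<1$. Throughout the paper the window $g$ satisfies the following conditions.
\begin{itemize}
\item[a)] It is even, positive on $(-1,1)$, zero outside $[-1,1]$, and $\int g=1$.
\item[b)] Its restriction to $[-1,1]$ is $C^\infty$. Jumps at $\pm1$ are allowed.
\item[c)] It is nonincreasing on $[0,1]$.
\end{itemize}
For an integer $w\geq1$ put
\[
W=w+\tfrac12,\qquad \eps=\frac1W,\qquad K=2\pi W,\qquad g_k=\frac{g(\eps k)}{\sum_jg(\eps j)} .
\]
We sample $g$ at $k/W$, whereas \cite{HMU} uses $k/w$. For the uniform window both choices give $g_k=1/(2w+1)$ for $|k|\leq w$. Let $\nu$ be the measure with mass $g_k$ at $\eps k$, and for sequences write $(\nu*m)_z=\sum_kg_km_{z+k}$.

When the number of spins at each position tends to infinity, the stationary magnetization profiles solve \cite{HMU}
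\begin{equation}\label{chain}
m=T_hm,\qquad T_hm=\tanh(J\nu*m+h).
\end{equation}
An {\it interface} is a pair $(m,h)$ where $m$ is a nondecreasing solution on $\Z$ with limits $m_-(h)<m_+(h)$. At $h=0$ the excess free energy of a profile is
\[
F(m)=\sum_z[\Phi(m_z)-\Phi(m_+)]+\frac J4\sum_{z,k}g_k(m_z-m_{z+k})^2,
\]
where $\Phi(m)=-\frac J2m^2+\frac{1+m}2\ln\frac{1+m}2+\frac{1-m}2\ln\frac{1-m}2$. Its gradient is $\tanh^{-1}m-J\nu*m$. We denote by $F_*$ the infimum of $F$ over profiles with limits $\pm m_+$ at $\pm\infty$.

The continuum version of \eqref{chain} at $h=0$ is
\begin{equation}\label{cont}
\mu=\tanh u,\qquad u=Jg*\mu .
\end{equation}
The next lemma is known for smooth kernels (see \cite{DOPT}). The appendix gives a proof which allows jumps.

\begin{lemma}\label{real}
Equation \eqref{cont} has an odd solution $\mu$ with $\mu'>0$ which tends to $\pm m_+$ exponentially fast. Every nonconstant nondecreasing solution is a translate of $\mu$. With $D=1-\mu^2$, the bounded solutions of $\psi=Jg*(D\psi)$ are the multiples of $u'$.
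\end{lemma}

\begin{proposition}\label{pole}
There is $\Delta=\Delta(J,g)\in(0,\infty)$ such that $u$ and $\mu$ are analytic for $|\Im x|<\Delta$ and $u(iy)\to i\pi/2$ as $y\uparrow\Delta$. In this strip $\mu$ is bounded away from the two points $\pm i\Delta$.
\end{proposition}

For the uniform window $\mu(x)=m_+\tanh(Jm_+x)$, as observed in \cite{HMU}. Hence $\Delta=\pi/(2Jm_+)$ in that case.

\subsection{Main results}

Set $Q=e^{-K\Delta}=e^{-\pi(2w+1)\Delta}$. In the three theorems $J>1$ is fixed, $g$ satisfies a)--c), $w\geq w_0(J,g)$, and $o(1)$ refers to $w\to\infty$.

\begin{theorem}[van der Waals curve]\label{T1}
The interfaces form a single real analytic curve $(m(s),h(s))$, $s\in\R$, with $m_z(s+1)=m_{z-1}(s)$ and $m_z(s)=\mu((z-s)/W)+o(1)$ uniformly. The function $h$ is odd and $1$-periodic, and
\begin{equation}\label{main}
h(s)=\frac{2\pi}{m_+}\,Q\,\bigl(\sin2\pi s+o(1)\bigr),
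\end{equation}
where the error is small in $C^1$. In particular $h(s)=0$ exactly when $2s\in\Z$. Moreover
\begin{equation}\label{PN}
F(m(\tfrac12))=F_*,\qquad F(m(0))=F_*+(4+o(1))\,Q .
\end{equation}
\end{theorem}

\begin{theorem}[spinodal point]\label{T2}
Let $h_w=\max_sh(s)=(2\pi/m_++o(1))Q$. Consider \eqref{chain} for $|z|\leq L$, with $m_z=m_+(h)$ for $|z|>L$.
\begin{itemize}
\item[(i)] If $h>h_w$, then for every $L$ the iteration of \eqref{chain} converges to the constant $m_+(h)$ from every initial profile.
\item[(ii)] If $0\leq h<h_w$, the iteration started from $-1$ stays negative forever, except within a distance from the two ends which does not depend on $L$.
\end{itemize}
\end{theorem}

For the last result place $N$ spins $s_{iz}=\pm1$ at each position $|z|\leq L$. Put $m_z=\frac1N\sum_is_{iz}$ at these positions and $m_z=\pm m_+$ for $\pm z>L$. The Gibbs weight is $\exp(\frac{NJ}2\sum g_{z-z'}m_zm_{z'})$, where the sum is over ordered pairs with at least one element in $[-L,L]$. Glauber dynamics resamples each spin at rate one from its conditional distribution. Let $t_{\rm rel}$ be its inverse spectral gap.

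\begin{theorem}[relaxation time]\label{T3}
There is $C_0=C_0(J,g)$ such that, uniformly in $N\geq2$ and $L\geq C_0w^2$,
\[
\ln t_{\rm rel}=(4+o(1))\,NQ+O(L\ln N).
\]
\end{theorem}

For example take $w\sim\alpha\ln N$ and $L\sim\ln^3N$. If $0<2\pi\Delta\alpha<1$ then $\ln t_{\rm rel}=N^{1-2\pi\Delta\alpha+o(1)}$. If $2\pi\Delta\alpha>1$ then $\ln t_{\rm rel}=O(\ln^4N)$.

\subsection{Comparison with earlier predictions}

On a chain of length $2L+1$ a kink at $s$ has mean magnetization close to $-m_+s/L$. So \eqref{main} has the shape and period predicted in \cite{HMU}. The near-critical estimate of that paper also has a prefactor of order $w^4$, and it places the stable kinks at integer positions. For fixed $J>1$ and large $w$, \eqref{PN} shows that the prefactor is constant and that the minimizers sit at half-integers. We make no claim about the limit $J\to1$ at fixed $w$.

The amplitudes computed numerically in \cite[Table 2]{HMU}, for the uniform window and $J=1.4$, are close to \eqref{intro} even at small widths. No parameter is fitted.
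\begin{center}
\begin{tabular}{ccccc}
\hline\hline
$w$&1&2&3&4\\ \hline
numerical&$2.2\times10^{-5}$&$3.5\times10^{-9}$&$5.9\times10^{-13}$&$1.0\times10^{-16}$\\
\eqref{intro}&$1.8\times10^{-5}$&$3.1\times10^{-9}$&$5.4\times10^{-13}$&$0.94\times10^{-16}$\\ \hline
\end{tabular}
\end{center}

\medskip\noindent{\bf Conventions.} Positive constants $c,C$ depend only on $J$ and $g$ unless stated otherwise. Convolutions of analytic functions are taken along horizontal lines, and $\langle x\rangle=1+|\Re x|$. Where a profile is close to $\pm m_+$, our equations contract differences by a factor $\vartheta'<1$. By {\it tail contraction} we mean this fact together with the following one: a bounded $y\geq0$ with $y\leq\vartheta'\nu*y+f$ satisfies $y\leq\sum_{n\geq0}(\vartheta'\nu*)^nf$. The same holds with $g$ in place of $\nu$.

\section{The continuum kink in the complex plane}\label{s3}

\noindent{\bf Continuation as a differential equation.}
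Let $\lambda$ be the positive measure $-dg$ on $(0,1]$, including an atom $g(1)$ at $1$. Then $g=\int1_{[-\tau,\tau]}\lambda(d\tau)$ almost everywhere, and \eqref{cont} gives
\begin{equation}\label{ode}
u'(x)=J\int[\tanh u(x+\tau)-\tanh u(x-\tau)]\,\lambda(d\tau).
\end{equation}
The right side defines a holomorphic vector field on an open subset of the Banach space $C([-\infty,\infty])$, namely on the functions which avoid the poles of $\tanh$. The curve $t\mapsto u(\cdot+t)$ is a trajectory, so it extends to complex times. Let $\Delta\in(0,\infty]$ be its maximal existence time in the imaginary direction. Then $u$ and $\mu$ are analytic for $|\Im x|<\Delta$, they satisfy \eqref{cont} there, and $u(-\bar x)=-\overline{u(x)}$. The vector field vanishes at $\pm\infty$, so $u$ tends to $\pm Jm_+$ on every horizontal line.

\medskip\noindent{\bf A Lee-Yang property.}
For real $t$ let $p_y(t)=\Re u(t+iy)$ and $q_y(t)=\Re\mu(t+iy)$. These functions are odd, and $p_y=Jg*q_y$.

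\begin{lemma}\label{LY}
For $0\leq y<\Delta$ and $t>0$ we have $p_y(t)\geq u(t)$, $q_y(t)\geq\mu(t)$ and $|\mu(t+iy)|\leq\coth u(t)$.
\end{lemma}

\begin{proof}
For $p>0$ and real $\theta$,
\begin{equation}\label{retanh}
\Re\tanh(p+i\theta)=\frac{\sinh2p}{2|\cosh(p+i\theta)|^2}\geq\tanh p,\qquad|\tanh(p+i\theta)|\leq\coth p .
\end{equation}
So it suffices to prove the first inequality. For odd $f$ and $t>0$,
\begin{equation}\label{odd}
(g*f)(t)=\int\lambda(d\tau)\int_{|t-\tau|}^{t+\tau}f .
\end{equation}
Hence $g*f\geq c_f\min(t,1)$, with $c_f>0$, if $f$ is continuous and positive on $(0,\infty]$.

The set of $y$ with $p_y\geq u$ on $(0,\infty)$ is closed and contains $0$. We show that it is open. The function $p_y$ depends continuously on $y$ in the $C^1$ norm, and $u(t)$ is comparable to $\min(t,1)$. So near a point of the set, $\eta=\inf_{t>0}p_y/u$ is positive. Suppose $\eta<1$. By \eqref{retanh}, $q_y-\eta\mu\geq\tanh(\eta u)-\eta\tanh u$, which is positive on $(0,\infty]$. By \eqref{odd}, $p_y-\eta u$ is at least a positive multiple of $u$. This contradicts the definition of $\eta$.
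\end{proof}

Write $u(iy)=i\theta(y)$. By \eqref{ode} and the lemma,
\begin{equation}\label{axis}
\theta'(y)=u'(iy)=2J\int q_y\,d\lambda\geq u'(0)>0 .
\end{equation}
Since $\theta<\pi/2$, it follows that $\Delta<\infty$. From now on $0\leq\Im x<\Delta$, and
\[
x_0=i\Delta,\qquad d=\Delta-\Im x,
\]
\[
r_0=\min(1,|x-x_0|),\qquad r_1=\min(1,|x-x_0-1|,|x-x_0+1|).
\]
Lemma \ref{LY} gives $|\mu|\leq C/\min(1,|\Re x|)$. Averaging the subharmonic function $\ln|\mu|$ over the circle of radius $d/2$ about $x$ gives $|\mu|\leq C/d$. Together,
\begin{equation}\label{mubound}
|\mu|\leq C/r_0 .
\end{equation}
By \eqref{ode}, $u'$ and $u$ are bounded for $\Re x\geq3/2$. For $\Re x\geq5/2$ we have $|u'(x)|\leq C\sup_{|t|\leq1}|u(x+t)-Jm_+|$, because $\tanh$ is Lipschitz on half-planes $\Re u\geq c$. Gronwall's inequality in $\Im x$, with weights $\min(\langle x\rangle^2,M)$ and then $M\to\infty$, yields
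\begin{equation}\label{tails}
|u\mp Jm_+|+|u'|\leq C\dec\qquad\text{for }\pm\Re x\geq3/2 .
\end{equation}

\medskip\noindent{\bf Convolutions along complex lines.}
The following estimate replaces a deformation of the contour.

\begin{lemma}\label{vert}
Let $\varphi$ be smooth on $[-1,1]$ and zero elsewhere. Let $f$ be analytic on the closed strip between $\R$ and $\R+iy$, where $y=\Im x\in[0,\Delta)$. With $f^*(x)=\sup_{|t|\leq1}|f(x+t)|$, the quantity $|\varphi*f(x)|$ is at most a constant $C_\varphi$ times
\[
f^*(\Re x)+\int_0^y\Bigl\{\sum_\pm(|\varphi(\pm1)|+\tau)\,|f(x\mp1-i\tau)|+\tau^2f^*(x-i\tau)\Bigr\}d\tau .
\]
\end{lemma}

\begin{proof}
Put $\varphi^\sharp(t+i\tau)=\varphi(t)+i\tau\varphi'(t)-\frac12\tau^2\varphi''(t)$. Then $\bar\partial\varphi^\sharp=-\frac14\tau^2\varphi'''(t)$. Apply Green's formula to $\varphi^\sharp(\zeta)f(x-\zeta)\,d\zeta$ on the rectangle $[-1,1]\times[0,y]$.
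\end{proof}

\noindent{\bf The boundary of the strip.}
Let $\dot g$ be the classical derivative of $g$ on $[-1,1]$, extended by zero. Then
\begin{equation}\label{split}
u'(x)=Jg(1)[\mu(x+1)-\mu(x-1)]+J\dot g*\mu(x).
\end{equation}
By \eqref{mubound} and lemma \ref{vert}, the last term is $O(\ln(2/r_1))$. In particular $u$ is Lipschitz for $|\Re x|\leq1/2$. If $\theta(\Delta-)$ were smaller than $\pi/2$, then $\mu$ would be bounded on the whole strip, and the trajectory of \eqref{ode} could be continued. Thus $u(x_0)=i\pi/2$, which proves proposition \ref{pole}.

Suppose that $g(1)>0$. For $|\Re x|\leq1/2$ we have $|\cosh u|\leq Cr_0$. So \eqref{retanh} gives $q_y(t)\geq ct/(t^2+d^2)$ for $0<t\leq1/2$. Keeping only the atom of $\lambda$ in \eqref{odd}, we find for $|t-1|\leq1/4$
\[
p_y(t)\geq Jg(1)\int_{|t-1|}^{1/2}q_y\geq c\ln(1/r_1)-C .
\]
Therefore $|\mu\mp1|\leq Cr_1^{2\beta}$ near $x_0\pm1$, for some $\beta\in(0,\frac12]$. If $g(1)=0$ we set $\beta=\frac12$.

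\medskip\noindent{\bf Weighted bounds.}
We collect these facts with the help of
\[
\omega=\bigl(g(1)r_1^{-1-\beta}+r_1^{\beta-1}\bigr)\dec,\qquad\rho=r_0^{-2}r_1^{\beta-1}\dec,
\]
and of $\sigma(x)=\sin\frac\pi2(x-x_0)$, which equals $\pm1$ at $x_0\pm1$. They give
\begin{equation}\label{W1}
|u'|\leq C\omega,\qquad|1-\mu^2|\,\omega\leq C\rho,\qquad|\mu-\sigma|\,\omega\leq Cr_0\rho .
\end{equation}
In particular $|\mu'|\leq C\rho$. Note that $\omega$ is nondecreasing in $\Im x$, that $r_0,r_1\geq cd$, and that $\max(r_0,r_1)\geq\frac12$. Hence $\rho\leq Cd^{-2}\dec$ and $\rho(x\pm1)\leq C(r_1^{-2}+d^{\beta-1})\dec$. As $\beta\leq\frac12$, it follows that
\begin{equation}\label{W2}
(g(1)+d)\,\rho(x\pm1)\leq Cd^{\beta-1}\omega(x).
\end{equation}
For fixed $\varphi$, lemma \ref{vert} gives
\begin{equation}\label{W3}
|\varphi*\mu'|\leq C_\varphi r_1^{-1}\dec\leq C'_\varphi d^{\beta-1}\omega .
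\end{equation}
Differentiating \eqref{split} we obtain
\begin{equation}\label{W4}
|u''|\leq Cd^{\beta-1}\omega,\qquad\text{and}\qquad|u''|\leq Cr_0^{\beta-1}\quad\text{if }|\Re x|\leq\tfrac12 .
\end{equation}

The universal constant comes from the next lemma.

\begin{lemma}\label{residue}
As $K\to\infty$, $\ \int_\R(\mu-\sigma)u'e^{iKx}dx=(2\pi i+o(1))\,e^{-K\Delta}$.
\end{lemma}

\begin{proof}
By \eqref{W4}, $u'=u'(x_0)+O(r_0^\beta)$ near $x_0$, and $u'(x_0)\neq0$ by \eqref{axis}. Since $\mu=\coth(u-i\pi/2)$, we get $\mu u'=(x-x_0)^{-1}+O(r_0^{\beta-1})$ there. With \eqref{W1}, the function
\[
G(x)=(\mu-\sigma)u'-\frac{e^{-(x-x_0)^2}}{x-x_0}
\]
is $O((r_0^{\beta-1}+r_1^{\beta-1})\dec)$. By \eqref{W4} it has boundary values for $\Re x\neq0,\pm1$. By dominated convergence we may move the line of integration to $\Im x=\Delta$. The Riemann-Lebesgue lemma then gives $\int Ge^{iKx}dx=o(e^{-K\Delta})$. The subtracted term contributes $e^{-K\Delta}\bigl(i\pi+i\int e^{-t^2}t^{-1}\sin Kt\,dt\bigr)$, and the last integral tends to $\pi$.
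\end{proof}

\section{A band-limited kink}\label{s4}

Fix a smooth even function $\chi$, equal to $1$ on $[-0.6,0.6]$ and to $0$ outside $(-0.7,0.7)$. Let $\Pi$ be the Fourier multiplier $\chi(\xi/K)$, and let $\tilde g=\Pi\nu$. This is an even entire function with integral one, and it decreases rapidly on every horizontal line. We shall solve
\begin{equation}\label{band}
\tmu=\tanh\tu,\qquad\tu=J\tilde g*\tmu .
\end{equation}
The kernel $\tilde g$ differs from $g$ mainly in two layers of width $\eps$ around $\pm1$. Put $P(t)=\eps^{-1}\sum_\pm(1+|t\pm1|/\eps)^{-8}$. Let $\gamma(t)=\int_0^tg$ for $|t|\leq1$ and $\gamma=0$ elsewhere. The following lemma is proved in the appendix.

\begin{lemma}\label{kernel}
There is $c_w=1+O(\eps^2)$ such that $\tilde g=c_wg+e$ and $\tilde g-g=E'$, where $E=(c_w-1)\gamma+e_1$ and
\[
|e|\leq C(g(1)+\eps)\,\eps P,\qquad|e_1|\leq C(g(1)+\eps)\,\eps^2P .
\]
\end{lemma}

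The solution of \eqref{band} can be followed up to a bounded number of lattice spacings from the singularity.

\begin{proposition}\label{close}
There is a constant $A\geq1$ such that, for large $w$, equation \eqref{band} has an odd real solution which is analytic for $|\Im x|\leq\Delta-A\eps$. In the upper half of this strip,
\[
|\tu-u|\leq C\eps^{1+\beta}\omega,\qquad|\tmu-\mu|\leq C\eps^{1+\beta}\rho .
\]
\end{proposition}

\begin{proof}
Put $v=\tu-u$ and $\delta=\tanh(u+v)-\tanh u$. The equation reads
\begin{equation}\label{veq}
v=Jc_w\,g*\delta+Je*\delta+JE*\mu' .
\end{equation}

We first solve it on $\R$, in the space of odd continuous functions with norm $\sup\langle x\rangle^2|v|$. The operator $v\mapsto v-\vartheta g*v$ is invertible there by its Neumann series. The operator $v\mapsto v-Jg*(Dv)$ is a compact perturbation of it. It is injective by lemma \ref{real}, since $u'$ is even, and so it is invertible. Convolution by $\tilde g-g$ has norm $O(\eps)$, and $E*\mu'$ has norm $O(\eps^2)$. The contraction principle gives a solution of norm $O(\eps^2)$.

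The function $\tu=J\tilde g*\tmu$ is entire. On each horizontal strip it approaches its limits at rate $\dec$, with a constant that may depend on $w$. Hence
\[
n(y)=\sup_{0\leq\Im x\leq y}|v(x)|/\omega(x)
\]
is finite and continuous on $[0,\Delta)$. We have $\delta=(1-\mu^2)\tanh v/(1+\mu\tanh v)$. By \eqref{mubound} and \eqref{W1}, there is $c_0>0$ such that $|v|\leq c_0r_0$ implies $|\delta|\leq Cn(\Im x)\rho$.

Suppose that $|v|\leq c_0r_0$ up to a height $y\leq\Delta-\eps$. Then $\delta$ is bounded and analytic, and \eqref{veq} holds, up to that height. On a line with $d\geq\eps$,
\begin{equation}\label{temp}
\frac{\rho(x-t)}{\rho(x)}+\frac{\omega(x-t)}{\omega(x)}\leq C(1+|t|/\eps)^5\qquad(t\in\R).
\end{equation}
So $P*\rho\leq C\sum_\pm\rho(\cdot\pm1)$. Lemma \ref{kernel}, \eqref{W2} and \eqref{W3} now give
\[
|e*\delta|\leq C\eps d^{\beta-1}n(y)\,\omega\leq C\eps^\beta n(y)\,\omega,\qquad|E*\mu'|\leq C\eps^2d^{\beta-1}\omega\leq C\eps^{1+\beta}\omega .
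\]
For $g*\delta$ we use lemma \ref{vert}, and \eqref{W2} at the point $x-i\tau$. At that point $d\geq\tau$, and $\omega$ is at most $\omega(x)$. Altogether,
\[
n(y)\leq C\eps^{1+\beta}+C\eps^\beta n(y)+C\int_0^y(\Delta-t)^{\beta-1}n(t)\,dt .
\]
The kernel is integrable up to $\Delta$, so Gronwall's inequality gives $n(y)\leq C\eps^{1+\beta}$. In turn $|v|/r_0\leq C(\eps/d)^{1+\beta}$. This is less than $c_0/2$ if $d\geq A\eps$ and $A$ is a large constant. By continuity in $y$, the assumption and these bounds hold up to $y=\Delta-A\eps$.
\end{proof}

\noindent{\bf The residual.}
The error of $\tmu$ in the lattice equation is
\[
R=J\nu*\tmu-\tu=J\nu*(1-\Pi)\tmu .
\]
For $|\Im x|\leq0.95\Delta$, the functions $\tmu$ and $R$ are bounded and $\tmu',\tmu''$ are $O(\dec)$, uniformly in $w$. With $y=0.9\Delta$ write $(1-\Pi)\tmu=\sum_\pm k_\pm*\tmu'(\cdot\mp iy)$, where
\[
\hat k_\pm(\xi)=\frac{1-\chi(\xi/K)}{i\xi}\,e^{-y|\xi|}\,1_{\pm\xi>0}.
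\]
These symbols and their first four derivatives have $L^1$ norm $O(e^{-0.6Ky})$. Thus $|k_\pm(t)|\leq CQ^{0.54}\langle t\rangle^{-4}$, and
\begin{equation}\label{res}
|R|+|R'|\leq CQ^{0.54}\dec\qquad\text{for }|\Im x|\leq\eps .
\end{equation}
The square of this bound is $o(Q)$. This is why the cutoff was placed above $K/2$.

\section{Oscillations of the van der Waals curve}\label{s5}

\noindent{\bf The force on the kink.}
For $|\Im s|\leq1$ put $x_z=\eps(z-s)$. We identify a function with its values at these points, and define
\[
\ell_s(\psi)=\eps\sum_z\tmu'(x_z)\psi_z .
\]

\begin{proposition}\label{force}
Uniformly for $|\Im s|\leq1$, $\ \ell_s(R)=-4\pi Q\,(\sin2\pi s+o(1))$.
\end{proposition}

\begin{proof}
Poisson summation gives $\ell_s(R)=\sum_na_ne^{2\pi ins}$, with $a_n=\int\tmu'Re^{inKx}dx$. The function $\tmu'R$ is odd, so $a_0=0$ and $a_{-1}=-a_1$. Moving the contour to height $\pm0.9\Delta$ gives $|a_n|\leq CQ^{0.9|n|}$. It remains to prove that $a_1=(2\pi i+o(1))Q$.

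Let $M$ be the Fourier transform of $\tmu'$. It is even, and $|M(\xi)|\leq Ce^{-0.9\Delta|\xi|}$. Since $\hat\nu$ is even and $K$-periodic,
\[
a_1=\frac{iJ}{2\pi}\int\hat\nu(\xi)M(\xi)\,\bigl[1-\chi(1+\xi/K)\bigr]\,\frac{M(K+\xi)}{K+\xi}\,d\xi .
\]
Define a second smooth cutoff by $\chi_2(t)=1-\chi(1-|t|)$ for $|t|\leq\frac12$, and $\chi_2=0$ elsewhere. It equals $1$ on $[-0.3,0.3]$ and is supported in $[-0.4,0.4]$. The bracket equals $\chi_2(\xi/K)$ for $-1.6K\leq\xi\leq0.3K$. Outside this range $|\xi|+|K+\xi|\geq1.6K$. Replacing the bracket by $\chi_2(\xi/K)$ therefore costs $O(Q^{1.4})$.

Let $\Pi_2$ be the multiplier $\chi_2(\xi/K)$ and let $U=\Pi_2\tu$. As $\chi\chi_2=\chi_2$, the transform of $U'$ is $J\chi_2(\xi/K)\hat\nu M$. So
\[
a_1=\int\tmu\,U'e^{iKx}dx+O(Q^{1.4})=\int(\tmu-\sigma)\,U'e^{iKx}dx+O(Q^{1.4}).
\]
The second equality holds because the spectrum of $\sigma U'$ lies in $|\xi|\leq0.4K+\pi/2$.

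Move the last integral to the line $d=A\eps$, where $|e^{iKx}|=e^{2\pi A}Q$. The kernel of $\Pi_2$ is a fixed Schwartz function of integral one, rescaled to width $\eps$. By proposition \ref{close}, \eqref{W4} and \eqref{temp}, on this line
\[
|U'-u'|\leq|(\Pi_2(\tu-u))'|+|\Pi_2u'-u'|\leq C\eps^\beta\omega .
\]
With \eqref{W1} we obtain
\[
|(\tmu-\sigma)U'-(\mu-\sigma)u'|\leq C\eps^\beta r_0\rho+C\eps^{1+\beta}\rho\,\omega .
\]
Along the line $\int r_0\rho=O(\ln(1/\eps))$ and $\int\rho\omega=O(1/\eps)$. So the right side has integral $o(1)$, and lemma \ref{residue} completes the proof.
\end{proof}

\noindent{\bf Exact solutions.}
We look for solutions of \eqref{chain} of the form $m_z=\tanh(\tu(x_z)+\psi_z)$, and we fix the position of the kink by $\ell_s(\psi)=0$. With $\tilde D=1-\tmu^2$ the equations are
\begin{equation}\label{LS}
\psi-J\nu*(\tilde D\psi)-h=R+J\nu*\mathcal N(\psi),\qquad\ell_s(\psi)=0,
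\end{equation}
where $\mathcal N(\psi)=\tanh(\tu+\psi)-\tmu-\tilde D\psi=O(\psi^2)$.

The left sides define a linear operator on pairs $(\psi,h)\in\ell^\infty\times\mathbb C$. It has index zero, being a compact perturbation of $(1-\vartheta\nu*)\oplus1$. We claim that it has an inverse bounded uniformly in $s$ and in large $w$. By periodicity we may take $0\leq\Re s\leq1$.

If the claim fails, there are pairs with $\|\psi\|_\infty+|h|=1$ and $w\to\infty$ whose images tend to zero. Since $\sum_k|g_{k+1}-g_k|\leq C\eps$, each $\psi$ is within $o(1)$ of a uniformly Lipschitz function of $\eps z$. A subsequence converges locally uniformly to a bounded solution of
\[
\psi-Jg*(D\psi)=h,\qquad\int\mu'\psi=0 .
\]
Integrating the first equation against $\mu'=Du'$ gives $h=0$. Then lemma \ref{real} and the second equation give $\psi=0$. By tail contraction the convergence to zero is uniform, which is a contradiction.

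By the contraction principle and \eqref{res}, system \eqref{LS} has a unique solution in a ball of fixed radius, and $\|\psi\|_\infty+|h|\leq CQ^{0.54}$. It defines $(m(s),h(s))$, analytic in $s$ and real for real $s$. By uniqueness $m_z(s+1)=m_{z-1}(s)$, and $h$ is odd and periodic.

Now apply $\ell_s$ to the first equation. Since $J\nu*\tmu'=\tu'+R'$ and $\tilde D\tu'=\tmu'$,
\[
\ell_s\bigl(\psi-J\nu*(\tilde D\psi)\bigr)=-\eps\sum_z(\tilde DR')(x_z)\,\psi_z=O(Q^{1.08}).
\]
Thus $h\,\ell_s(1)=-\ell_s(R)+O(Q^{1.08})$, and $\ell_s(1)=2m_++o(1)$. Proposition \ref{force} gives \eqref{main} for $|\Im s|\leq1$. Cauchy's estimate gives the $C^1$ statement.

Let $s$ be real. Where $x_z$ lies in a fixed compact set, $m_{z+1}(s)-m_z(s)$ is positive for large $w$, because $\tmu'\to\mu'$ and $\psi=o(\eps)$. By tail contraction the negative part of this difference vanishes everywhere. The limits of $m(s)$ solve the CW equation and are close to $\pm m_+$. So $(m(s),h(s))$ is an interface.

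\medskip\noindent{\bf The spinodal point.}
We use the curve as a family of comparison profiles.

\begin{lemma}\label{slide}
Let $h>h_w$. Suppose that $m\in[-1,1]^\Z$ satisfies $m\geq T_hm$ and tends to $m_+(h)$ at $+\infty$. Then $m\geq m_+(h)$.
\end{lemma}

\begin{proof}
The number $b=\inf m$ satisfies $b\geq\tanh(Jb+h)$, so $b>-m_+$. For integer $s$ the profile $m(s)$ increases from $-m_+$ to $m_+<m_+(h)$. Hence $m(s)\leq m$ for some large integer $s$. Since $h>h_w$, there is $\eta>0$ with $m(s)\leq T_hm(s)-\eta$ for all $s$. So $m(s)\leq m$ implies $m(s)\leq m-\eta$. By continuity in $s$, the inequality holds for all real $s$. Letting $s\to-\infty$ through the integers gives $b\geq m_+>0$, and therefore $b\geq m_+(h)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{T2}]
(i) Looking at its maximum shows that a solution on the finite chain is at most $m_+(h)$. With its boundary values it therefore satisfies $m\geq T_hm$ on $\Z$, and by the lemma it is constant. The iterations started from $+1$ and from $-1$ are monotone and converge to this solution. All other iterations lie between them.

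(ii) Let $b=m(s)$, with $h(s)=h_w$. Then $T_hb\leq b-\eta$ for some $\eta>0$. Replace $b$ by its limit $m_-(h_w)<0$ far enough to the left that $T_hb\leq b$ still holds. Choose $z_1$ such that $b_z\geq m_+(h)$ for $z\geq z_1$. For large $L$ the profile $z\mapsto b_{|z|-L+z_1}$ is constant for $|z|\leq2w$, so it is a supersolution on $\Z$. It dominates the boundary values, and the iteration started from $-1$ stays below it.
\end{proof}

\noindent{\bf There are no other interfaces.}
Consider solutions of \eqref{chain} with $w\to\infty$ and $h\to0$, whose uniform distance to a translate of $z\mapsto\mu(\eps z)$ tends to zero. The function $t\mapsto\int\mu'(x)[u(x+t)-u(x)]dx$ changes sign at $t=0$. So we can choose $s$ such that $\psi=\tanh^{-1}m-\tu$ satisfies $\ell_s(\psi)=0$ and $\|\psi\|_\infty\to0$. By uniqueness in \eqref{LS}, these solutions lie on the curve for large $w$. We call this fact {\it local uniqueness}.

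Now take any sequence of interfaces with $w\to\infty$. Lemma \ref{slide} and the symmetry $(m_z,h)\mapsto(-m_{-z},-h)$ give $|h|\leq h_w\to0$. Shift each profile so that it crosses $m_+/2$ at the origin. The profiles are uniformly Lipschitz in $\eps z$. So a subsequence converges locally to a nondecreasing solution of \eqref{cont} which takes the value $m_+/2$. By lemma \ref{real} this is a translate of $\mu$. By monotonicity the convergence is uniform, and local uniqueness applies. This proves theorem \ref{T1}, apart from \eqref{PN}.

\section{Free energy barrier and Glauber dynamics}\label{s6}

As in Aubry-Mather theory \cite{AL}, we use the inequality
\begin{equation}\label{sub}
F(m\vee m')+F(m\wedge m')\leq F(m)+F(m')
\end{equation}
for pointwise maxima and minima. It holds term by term. Also, clipping a profile to an interval $[-b,b]$ with $b\geq m_+$ does not increase $F$.

\medskip\noindent{\bf The Peierls-Nabarro barrier.}
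For real $s$ let $b_z(s)=\tmu(x_z)$. The gradient of $F$ at $b(s)$ is $-R$, so $\frac d{ds}F(b(s))=\ell_s(R)$. By proposition \ref{force} and periodicity,
\begin{equation}\label{Fb}
F(b(s))=F(b(\tfrac12))+2Q\,(1+\cos2\pi s+o(1)).
\end{equation}
By \eqref{res}, $\|R\|_{\ell^2}\leq C\sqrt WQ^{0.54}$. Taylor's formula then shows that a change of $b(s)$ by $O(\sqrt WQ^{0.54})$ in $\ell^2$ changes $F$ by $o(Q)$. If $2s\in\Z$ then $h(s)=0$, and tail contraction in \eqref{LS} gives $\|\psi\|_{\ell^2}\leq C\sqrt WQ^{0.54}$. Hence $F(m(s))=F(b(s))+o(Q)$ for these $s$, and
\[
F(m(0))-F(m(\tfrac12))=(4+o(1))Q .
\]

It remains to identify $F_*$. Minimize $F$ over profiles equal to $\pm m_+$ for $\pm z>L$, with values in $[-m_+,m_+]$. By \eqref{sub} there is a pointwise largest minimizer $m$. Its shift $m'_z=m_{z+1}$ is the largest minimizer for the shifted interval. The profile $m\wedge m'$ satisfies the original boundary conditions, and $m\vee m'$ the shifted ones. By \eqref{sub} both are minimizers. So $m\vee m'\leq m'$, which means that $m$ is nondecreasing.

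As $L\to\infty$ these minima tend to $F_*$. Center the minimizers at their change of sign and take a pointwise limit. By Fatou's lemma the limit has $F\leq F_*$. It is thus a nondecreasing minimizer with limits $\pm m_+$, and so an interface at $h=0$. It equals $m(s)$ with $2s\in\Z$, and comparing free energies gives $s\in\frac12+\Z$. This proves \eqref{PN} and completes the proof of theorem \ref{T1}.

\medskip\noindent{\bf Reduction of the dynamics to a landscape.}
The magnetization profile is itself a Markov chain, and it has the same spectral gap as the spin dynamics (compare \cite{DLP}). Indeed its eigenvalues are eigenvalues of the spin dynamics. Conversely, by monotone coupling, the distance to equilibrium at time $t$ is at most $\frac12(\mathbb E_+-\mathbb E_-)\sum s_{iz}(t)$, where $\mathbb E_\pm$ refer to the two constant initial states. This quantity depends only on the profile chain.

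The profile chain has $e^{O(L\ln N)}$ states, and its nonzero rates lie in $[c,N]$. By Stirling's formula its stationary weights are proportional to $e^{-NF(m)+O(L\ln N)}$. Let $\Omega$ be the cube $[-1,1]^{2L+1}$ of profiles with the given boundary values. Let $H(m,m')$ be the infimum of $\max F$ over continuous paths from $m$ to $m'$ in $\Omega$, and put
\[
\Gamma=\sup_{m,m'\in\Omega}\bigl[H(m,m')-F(m)-F(m')\bigr]+\min_\Omega F .
\]
The argument of Holley and Stroock \cite{HS} gives
\begin{equation}\label{HSeq}
\ln t_{\rm rel}=N\Gamma+O(L\ln N).
\end{equation}
In detail, rounding profiles and paths to the grid of mesh $2/N$ changes $NF$ by $O(L\ln N)$, so $\Gamma$ may be computed on the grid. For the upper bound use optimal self-avoiding paths as canonical paths. For the lower bound test the Dirichlet form on the indicator of the component of $m$ in $\{F<H(m,m')\}$, for a maximizing pair. (If $\Gamma=0$, use the bound on the rates.) Both estimates lose only a fixed power of the number of states.

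Theorem \ref{T3} follows once we show that $\Gamma=(4+o(1))Q$.

\medskip\noindent{\bf Upper bound on $\Gamma$.}
By tail contraction, $|b_z(s)-m_+\operatorname{sign}x_z|$ is at most $Ce^{-c|x_z|}$ plus a sequence of $\ell^2$ nor $O(\sqrt WQ^{0.54})$. Use a continuous cutoff in $z-s$ to pass from $b(s)$, for $|z-s|\leq L/4$, to $\pm m_+$, for $|z-s|\geq L/2$. If $L\geq C_0w^2$ with $C_0$ large, this is a change of $O(\sqrt WQ^{0.54})$ in $\ell^2$. Clip the result to $[-m_+,m_+]$ and call it $\bar b(s)$. By \eqref{Fb},
\[
F(\bar b(s))\leq F_*+(4+o(1))Q,\qquad F(\bar b(\tfrac12))\leq F_*+o(Q).
\]

Start from any $m\in\Omega$ and clip it gradually to $[-m_+,m_+]$. Then follow $m\vee\bar b(s)$ as $s$ decreases from $2L+1$ to $\frac12$. This path starts at the clipped profile and stays in $\Omega$. By \eqref{sub},
\[
F(m\vee\bar b(s))\leq F(m)+F(\bar b(s))-F_* .
\]
The path ends at a profile $m'\geq\bar b(\frac12)$ with $F(m')\leq F(m)+o(Q)$. Next follow $m'\wedge\bar b(s)$ as $s$ increases from $-2L-1$ to $\frac12$. The same estimate applies, and the endpoint is $\bar b(\frac12)$.

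So every $m$ is joined to one fixed profile below the level $F(m)+(4+o(1))Q$. Hence $H(m,m')\leq\max(F(m),F(m'))+(4+o(1))Q$ for all pairs, and $\Gamma\leq(4+o(1))Q$.

\medskip\noindent{\bf Lower bound on $\Gamma$.}
Let $p=m(\frac12)$ and let $p'=m(-\frac12)\geq p$ be its shift. We claim that $F$ reaches $F(m(0))$ on every $\ell^2$-continuous path from $p$ to $p'$.

As $p$ and $p'$ are minimizers, the projection $m\mapsto(m\vee p)\wedge p'$ does not increase $F$. So it suffices to consider paths in $I=\{p\leq m\leq p'\}$. This set is compact in $\ell^2$, because $\sum(p'_z-p_z)=2m_+$. Its elements are uniformly within $O(\eps)$ of $p$. By local uniqueness, the solutions of $m=T_0m$ in $I$ are finitely many profiles $m(s)$ with $2s\in\Z$.

Let $F^*$ be the infimum of $\max F$ over paths from $p$ to $p'$ in $I$. Every path crosses a small sphere around $p$, and the part of this sphere in $I$ contains no minimizer. By compactness $F^*>F_*$. The flow $\dot m=T_0m-m$ preserves $I$, fixes $p$ and $p'$, and strictly decreases $F$ except at solutions. Suppose there were no solution at level $F^*$. By compactness, the time-one map would lower $F$ by a fixed amount near that level, contradicting the definition of $F^*$. Thus $F^*=F(m(0))$, which proves the claim.

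Finally, replace $p$ and $p'$ by $\pm m_+$ outside $[-L,L]$. This moves them by $O(\sqrt We^{-cL/W})$ in $\ell^2$, so $F\leq F_*+o(Q)$ on the two connecting segments. By the claim and \eqref{PN}, the truncated profiles have $H\geq F(m(0))$. Since $\min_\Omega F\geq F_*$, we get $\Gamma\geq(4-o(1))Q$. With \eqref{HSeq} this proves theorem \ref{T3}.

\section{Conclusion}

For large $w$, the single number $Q$ gives the amplitude of the van der Waals oscillations, the field below which iteration gets stuck, and the activation energy of the spin dynamics. The temperature and the window affect $Q$ only through the height of the first complex zero of $\cosh u$.

Our assumptions leave out three natural cases. The triangular window of \cite{HMU} has a corner at the origin. Lemma \ref{LY} still holds for it, but the local analysis at $x_0$ does not. For the chain with random fields the nonlinearity has poles off the imaginary axis, and \eqref{retanh} fails. For codes on the erasure channel the nonlinearities are polynomials, so singularities of the kink cannot come from poles of the nonlinearity. The band-limited equation of section \ref{s4} can be written down in all three cases. What is missing is a description of the first singularity.

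\section{Appendix}

\noindent{\bf Proof of lemma \ref{real}.}
By \eqref{odd}, the map $f\mapsto\tanh(Jg*f)$ preserves the order of odd functions on $(0,\infty)$. It also preserves monotonicity. Choose $0<k<\pi$ with $J\hat g(k)>1$. Let $\phi(x)=\sin kx$ for $|x|\leq\pi/k$ and $\phi=0$ elsewhere. Then $g*\phi\geq\hat g(k)\phi$ on $(0,\infty)$, so a small multiple of $\phi$ is a subsolution there. The iteration started from $m_+\operatorname{sign}x$ therefore decreases on $(0,\infty)$ to a nonzero odd nondecreasing solution.

Any nonconstant nondecreasing solution is analytic, by the local existence argument following \eqref{ode}. So it is strictly increasing, and $u'>0$ by \eqref{ode}. For every bounded nondecreasing Lipschitz function $f$, the symmetry of $g$ gives
\begin{equation}\label{cons}
\int\bigl[f-\tanh(Jg*f)\bigr](g*f)'\,dx=V(f(+\infty))-V(f(-\infty)),
\end{equation}
where $V(m)=\frac12m^2-J^{-1}\ln\cosh Jm$. The limits of a solution belong to $\{0,\pm m_+\}$, and $V(\pm m_+)<V(0)$. So a nonconstant nondecreasing solution has limits $\pm m_+$. The convergence is exponential by tail contraction.

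Take two such solutions, translated so that they vanish at $0$, and let $f$ be their maximum. Then $f\leq\tanh(Jg*f)$ and $(g*f)'>0$. By \eqref{cons}, $f$ is a solution, so $g*f(0)=0$. Hence $f$ coincides with both solutions on $(-1,1)$, and by analyticity they are equal.

A bounded real solution of $\psi=Jg*(D\psi)$ decays exponentially, by tail contraction. Put $\varphi=\psi/u'$. Expanding the square and using $Jg*\mu'=u'$, we find
\begin{multline*}
\frac J2\iint g(x-t)\mu'(x)\mu'(t)(\varphi(x)-\varphi(t))^2\,dx\,dt\\
=\int D\psi\,\bigl[\psi-Jg*(D\psi)\bigr]\,dx=0 .
\end{multline*}
So $\varphi$ is constant. \qed

\medskip\noindent{\bf Proof of lemma \ref{kernel}.}
The points $\eps j$, $|j|\leq w$, are the midpoints of a partition of $[-1,1]$ into intervals of length $\eps$. So $c_w=(\eps\sum_jg(\eps j))^{-1}=1+O(\eps^2)$. Let $k$ be the Schwartz function with $\hat k(\xi)=\chi(\xi/2\pi)$. Then
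\[
\tilde g(t)=c_w\sum_{|j|\leq w}g(\eps j)\,k(t/\eps-j).
\]
By Poisson summation, $\sum_j(t-j)^nk(t-j)$ equals $1$ for $n=0$ and $0$ for $n\geq1$. Let $\bar g$ be a smooth compactly supported extension of $g|_{[-1,1]}$. Taylor's formula gives $\sum_{j\in\Z}\bar g(\eps j)k(t/\eps-j)=\bar g(t)+O(\eps^n)$ for every $n$. Hence, for $|t|\leq1$,
\[
e(t)=-c_w\sum_{|j|>w}\bar g(\eps j)\,k(t/\eps-j)+O(\eps^n).
\]
For $|t|>1$ we have $e(t)=\tilde g(t)$. In every term of either sum, one of the points $\pm1$ lies between $t$ and $\eps j$. Thus $|\bar g(\eps j)|\leq g(1)+C|t-\eps j|$ and $|t-\eps j|\geq||t|-1|$. The rapid decay of $k$ gives, for every $n$,
\[
|e(t)|\leq C_n\,(g(1)+\eps)\,\bigl(1+||t|-1|/\eps\bigr)^{-n}.
\]
The function $\tilde g-g$ is even and has integral zero. So it has a primitive $E$ which vanishes at $0$ and at $\pm\infty$. Integrating from $0$ when $|t|\leq1$, and from $\pm\infty$ when $\pm t>1$, gives the bound on $e_1$. \qed

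\end{document}
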